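# Constructing Generalized Kissing Configurations with Hermitian Forms

Claude

*Autonomous unpublished manuscript*

**The kissing problem of Newton and Gregory has a variant in which every sphere must touch three mutually tangent spheres. Ma et al. recently solved this variant in dimensions 12, 20 and 21 when the cosines are restricted to −1/2, −1/8 and 1/4. The optimal sizes are 81, 405 and 567, and the configurations were found by reinforcement learning. Here we prove their theorem by hand, using only linear algebra. One formula, indexed by Hermitian forms over the field with four elements, gives codes of sizes 3, 27 and 891. The tensor product of the first two has 81 points. One linear equation selects 567 points of the third, and a second equation leaves 405. The proof needs no coordinate data, Leech lattice, Golay code or finite simple group.**

## Introduction

The question of how many unit spheres can touch a central one without overlapping goes back to Newton and Gregory [1]. Replacing the central sphere by three or four mutually tangent spheres leads to spherical codes with inner products at most $1/4$ or $1/5$ [2]. Using the search system *PackingStar*, Ma et al. [3] obtained record triple-sphere configurations in dimensions 12, 20 and 21. Their Theorem 1 states that these are optimal for their cosine set.

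The upper bounds in that theorem follow from one cubic polynomial and the method of Delsarte, Goethals and Seidel [4], so the main difficulty is existence. The 81-point code has a tensor-product description [3, 5]. The 405- and 567-point codes are supplied in [3] as machine-checked data. They are also located inside the 891-point code in $\mathbb R^{22}$ through the Fischer geometry of its 693 Schläfli subcodes, with the required counts and dimensions stated without derivation.

Other work comes close to these codes. The 891-point code is usually obtained from the Leech lattice or a dual polar graph, and Cohn and Kumar [6] give coordinates in terms of binary codes. Boyvalenkov et al. [7] split it into parallel layers of sizes $162$, $567$ and $162$, so the 567-point code is implicit in their work. Borodachov et al. [8] determine the directions of all such splittings using the Leech lattice. The numbers 81, 405 and 567 also occur as sizes of near hexagons [9], whose embeddings and associated line systems are studied in [10–12].

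In this paper, we construct the 891-point code and both sections directly. One character sum gives every inner product, and the trace of a $3\times3$ matrix controls the sections. We also prove Theorem 2 of [3], the only other theorem in its main text. The remaining search records of [3], including those in dimensions 25–31, are not treated here.

### Building spherical codes from Hermitian forms

For a finite set $\mathcal C\subset[-1,1)$, let $K_{\mathcal C}(n)^*$ be the largest size of a set of unit vectors in $\mathbb R^n$ whose pairwise inner products lie in $\mathcal C$.

Let $F=\{0,1,\omega,\bar\omega\}$ be the field with four elements, with conjugation $\bar a=a^2$. Then $\omega+\bar\omega=1$, and $a\bar a=1$ for $a\ne0$. A *Hermitian form* on an $m$-dimensional $F$-space is given in coordinates by
$$h(u,v)=\sum_{i,j}A_{ij}u_i\bar v_j,\qquad A_{ji}=\bar A_{ij}.$$
There are $2^m4^{m(m-1)/2}=2^{m^2}$ such forms. We write $h(v)=h(v,v)$. This value lies in $\{0,1\}$ and is unchanged when $v$ is multiplied by a nonzero scalar.

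Let $E_k$ be the space of functions $x:F^k\to\mathbb R$ with $x(av)=x(v)$ for all $a\in F^\times$. Give it the inner product $\langle x,y\rangle=\sum_{v\in F^k}x(v)y(v)$. Its dimension is $1+(4^k-1)/3$.

**Definition 1 (Hermitian code).** For a subspace $U\subseteq F^k$ and a Hermitian form $h$ on $U$, define $x_{U,h}\in E_k$ by
$$
x_{U,h}(v)=\begin{cases}(-2)^{-\dim U}\,(-1)^{h(v)},&v\in U,\\[2pt] 0,&v\notin U.\end{cases}\tag{1}
$$
Let $X_k$ be the set of all these vectors.

Quadratic sign patterns on subspaces are familiar as real stabilizer states, or minimal vectors of Barnes–Wall lattices [13]. Definition 1 keeps the Hermitian patterns and attaches the sign $(-1)^{\dim U}$.

## Results

**Table 1. Explicit configurations attaining the prescribed-cosine bounds.**

| $n$ | Cosine set | Construction | Size |
|---|---|---|---|
| 12 | $\{-1/2,-1/8,1/4\}$ | $X_1\otimes X_2$ | **81** |
| 20 | $\{-1/2,-1/8,1/4\}$ | section $a_1=a_\omega=a_{\bar\omega}$ of $X_3$ | **405** |
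| 21 | $\{-1/2,-1/8,1/4\}$ | section $a_1=a_\omega$ of $X_3$ | **567** |
| 22 | $\{-1,-1/5,1/5\}$ | 176 equiangular lines | **352** |

We first describe the triple-sphere configurations in Table 1 and then deduce their optimality. Full proofs are in the Methods and the Supplementary Information.

### Constructions for triple-sphere kissing configurations

**Proposition 1 (Inner products).** *Each $x_{U,h}$ is a unit vector. If $(U,h)\ne(U',h')$, then $\langle x_{U,h},x_{U',h'}\rangle=(-1/2)^e$ for an integer $e$ with $1\le e\le k$.*

In particular, distinct pairs give distinct vectors. Counting them by $\dim U$ gives
$$|X_1|=1+2=3,\qquad |X_2|=1+5\cdot2+16=27,\qquad |X_3|=1+21\cdot2+21\cdot16+512=891,$$
in dimensions 2, 6 and 22. Inner products multiply under tensor products, so the exponents $e$ add. Hence
$$X_1\otimes X_2=\{x\otimes y:x\in X_1,\ y\in X_2\}$$
consists of 81 unit vectors in $\mathbb R^{12}$ with cosines in $\{-1/2,1/4,-1/8\}$. This is the product construction of [3].

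For the two larger codes, put
$$B_c=\{(1,s,c\bar s):s\in F^\times\},\qquad a_c(x)=\sum_{b\in B_c}x(b)\qquad(c\in F^\times,\ x\in E_3).\tag{2}$$

**Proposition 2 (Sections).** *The equation $a_1=a_\omega$ defines a 21-dimensional subspace of $E_3$ containing exactly 567 points of $X_3$. The equations $a_1=a_\omega=a_{\bar\omega}$ define a 20-dimensional subspace containing exactly 405 points of $X_3$.*

The reason is that each difference $a_c-a_d$ takes only the values $0$ and $\pm1/2$ on $X_3$. Its sum of squares therefore determines how often it vanishes.

### Optimality under prescribed inner products

**Proposition 3 (Upper bound).** *Let $n<24$, and let $X$ be a set of $N$ unit vectors in $\mathbb R^n$ with pairwise inner products in $\{-1/2,-1/8,1/4\}$. Then $N\le 81n/(24-n)$. If equality holds, then*
$$\sum_{x\in X}\langle w,x\rangle^2=\frac Nn\|w\|^2\qquad\text{for all }w\in\mathbb R^n.\tag{3}$$

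For $n=12,20,21$ the bound equals $81,405,567$. The configurations above attain these values, which proves the theorem of Ma et al.

**Theorem 1 (Triple-sphere values; [3, Theorem 1]).** *For $\mathcal C=\{-1/2,-1/8,1/4\}$,*
$$K_{\mathcal C}(12)^*=81,\qquad K_{\mathcal C}(20)^*=405,\qquad K_{\mathcal C}(21)^*=567.$$

The companion result amounts to the classical system of 176 equiangular lines in $\mathbb R^{22}$ [14]. For completeness, Section C derives it from the same facts about Hermitian forms.

**Theorem 2 (Quadruple-sphere value; [3, Theorem 2]).** *For $\mathcal C=\{-1,-1/5,1/5\}$, we have $K_{\mathcal C}(22)^*=352$.*

## Discussion

The simplification lies in the existence half of Theorem 1. By uniqueness [6], $X_3$ is the known 891-point code, and the split $1+42+336+512$ already appears in [6] as four types of Leech vectors. Formula (1) handles all four types at once, so the inner products need no case analysis and no properties of the Golay code or of a distance-regular graph.

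Counting a section by its moments is also an established idea [4, 7, 8]. What we add is the explicit triple of functionals (2), whose differences are controlled by a parity argument. Since the three differences sum to zero, the count 405 follows from the count 567 in one step. This replaces both the stored configurations and the Fischer geometry in [3]. The upper-bound polynomial is that of [3]. Neither proof settles the unrestricted problem, in which all inner products up to $1/4$ are allowed.

## Methods

We use two elementary facts about Hermitian forms.

**Character sum.** The first is a standard Gauss sum.

**Lemma 1.** *If $h$ is a Hermitian form of rank $r$ on an $m$-dimensional space $W$, then*
$$\sum_{v\in W}(-1)^{h(v)}=(-2)^{2m-r}.$$

*Proof.* If $h\neq0$, choose $u,v$ with $h(u,v)=\omega$. Then $h(u+v)+h(u)+h(v)=\omega+\bar\omega=1$, so some vector has value 1. Split off that vector and repeat on its orthogonal complement. This gives coordinates in which $h(v)=v_1\bar v_1+\dots+v_r\bar v_r$. The sum then factors as $(1-3)^r4^{m-r}$. ∎

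**Trace parity.** Give $F^3$ the standard form $u\cdot v=\sum_i u_i\bar v_i$. The nine vectors in (2) are distinct and have first coordinate 1, so no two are proportional.

**Lemma 2.** *Each $B_c$ is an orthonormal basis of $F^3$. If $c\ne d$ and $h$ is a Hermitian form on $F^3$, then $h(b)=1$ for an even number of the six vectors $b\in B_c\cup B_d$.*

*Proof.* We have $(1,s,c\bar s)\cdot(1,t,c\bar t)=1+s\bar t+\bar st$. This equals 1 if $s=t$, and $1+\omega+\bar\omega=0$ otherwise. A square matrix with orthonormal rows has orthonormal columns, so $\sum_{b\in B_c}b_i\bar b_j=\delta_{ij}$. If $A$ is the matrix of $h$, it follows that $\sum_{b\in B_c}h(b)=\operatorname{tr}A$ for every $c$. The sum over $B_c\cup B_d$ is therefore zero in $F$. ∎

# Supplementary Information

## A. Optimality certificate for the triple-sphere cosine set

We use the cubic of [3]. The positivity behind the bound of [4] is written in its standard tensor form (see, for example, [15]).

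*Proof of Proposition 3.* Put $S_j=\sum_{x,y\in X}\langle x,y\rangle^j$. The polynomial
$$(2t+1)(8t+1)(4t-1)=64t^3+24t^2-6t-1$$
vanishes at the three cosines and equals 81 at $t=1$. Hence
$$81N=64S_3+24S_2-6S_1-N^2.\tag{S1}$$

Let $\sigma=\sum_x x$, $M=\sum_x xx^{\mathsf T}$ and $T=\sum_x x^{\otimes3}$. Their squared Euclidean norms are $S_1$, $S_2$ and $S_3$. Since $\operatorname{tr}M=N$,
$$S_2=\frac{N^2}{n}+\Big\|M-\frac NnI\Big\|^2.\tag{S2}$$
The tensor $R_{ijk}=\sigma_i\delta_{jk}+\sigma_j\delta_{ik}+\sigma_k\delta_{ij}$ satisfies $\langle T,R\rangle=3S_1$ and $\|R\|^2=3(n+2)S_1$. Thus
$$0\le\Big\|T-\frac{R}{n+2}\Big\|^2=S_3-\frac{3S_1}{n+2}.$$
As $n<24$ and $S_1\ge0$, this gives $64S_3\ge6S_1$. Substituting in (S1) yields
$$81N\ge\frac{24-n}{n}N^2+24\Big\|M-\frac NnI\Big\|^2.$$
The bound follows. Equality forces $M=(N/n)I$, which is (3). ∎

## B. Construction of the triple-sphere configurations

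### B.1 Inner products in $X_k$

*Proof of Proposition 1.* Take any two pairs $(U,h)$ and $(U',h')$. Let $m=\dim(U\cap U')$, and let $r$ be the rank of $h+h'$ on $U\cap U'$. By Lemma 1,
$$\langle x_{U,h},x_{U',h'}\rangle=(-1/2)^e,\qquad e=(\dim U-m)+(\dim U'-m)+r.$$
The three summands of $e$ are nonnegative, and they all vanish exactly when $(U,h)=(U',h')$. Since $r\le m$, we also have $e\le\dim(U+U')\le k$. ∎

### B.2 The 567- and 405-point sections

**Lemma 3.** *For $x\in X_3$ and $c\ne d$, the difference $\Delta=a_c(x)-a_d(x)$ lies in $\{0,\pm1/2\}$.*

*Proof.* Write $x=x_{U,h}$ and $O=B_c\cup B_d$.

If $U=0$, then $\Delta=0$. If $\dim U=1$, then $U$ contains at most one vector of $O$, and such a vector contributes $\pm1/2$.

If $\dim U=2$, write $U=z^\perp$ with $z\ne0$. The Hermitian form $h_z(u,v)=(u\cdot z)\overline{(v\cdot z)}$ has $h_z(v)=1$ exactly when $v\notin U$. So $|U\cap O|$ is even by Lemma 2. If it were at least 4, then $U$ would contain exactly two vectors of each orthonormal basis. The third vectors of the two bases would both be proportional to $z$, which is impossible. Thus $\Delta$ is a sum of zero or two terms $\pm1/4$.

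If $\dim U=3$, then $-8\Delta$ is a sum of six signs, namely $(-1)^{h(b)}$ for $b\in B_c$ and $-(-1)^{h(b)}$ for $b\in B_d$. Their product is $-1$ by Lemma 2. So one, three or five of them are negative, and their sum is $4$, $0$ or $-4$. ∎

*Proof of Proposition 2.* The three functionals $a_c$ involve disjoint sets of coordinates of $E_3$, so they are linearly independent. The two subspaces therefore have dimensions 21 and 20.

For $c\neq d$ we have $a_c-a_d=\langle w,\cdot\rangle$, where $w$ equals $1/3$ on the nine nonzero multiples of vectors in $B_c$, equals $-1/3$ on those of $B_d$, and vanishes elsewhere. Thus $\|w\|^2=2$. Since $891=81\cdot22/(24-22)$, the code $X_3$ attains the bound of Proposition 3. Equation (3) gives
$$\sum_{x\in X_3}\big(a_c(x)-a_d(x)\big)^2=\frac{891}{22}\cdot2=81.$$
By Lemma 3, every nonzero term is $1/4$. Hence $a_c\ne a_d$ at exactly 324 points, and $a_c=a_d$ at
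$$891-324=567$$
points.

At each point of $X_3$, the differences $a_1-a_\omega$, $a_\omega-a_{\bar\omega}$ and $a_{\bar\omega}-a_1$ lie in $\{0,\pm1/2\}$ and sum to zero. So either none or exactly two of them are nonzero. Each is nonzero at 324 points, so all three vanish at
$$891-\frac{3\cdot324}{2}=405$$
points. ∎

This completes the proof of Theorem 1.

## C. The quadruple-sphere configuration

The blocks below follow the classical construction of the Witt design from the projective plane of order four [16]. We verify all the properties we need.

Let $P$ be the set of 21 one-dimensional subspaces of $F^3$. In this projective plane each line has five points and each point lies on five lines. Add subsets of $P$ by symmetric difference, and regard each $B_c$ as a subset of $P$.

For a Hermitian form $h$ of rank $r$ on $F^3$, let $Q_h=\{p\in P:h(p)=1\}$. Lemma 1 gives $64-6|Q_h|=(-2)^{6-r}$, so $|Q_h|=0,16,8,12$ for $r=0,1,2,3$. The sets $Q_h$ therefore form a group $\mathcal H$ of order 512. All sizes are divisible by 4, so any two members meet evenly. The forms $h_z$ from Lemma 3 show that $\mathcal H$ contains the complement of every line.

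**Lemma 4.** *For $c\ne d$, every set in the coset $\mathcal D_{c,d}=(B_c\cup B_d)+\mathcal H$ has size 6, 10 or 14. Exactly 56 have size 6, and exactly 120 have size 14.*

*Proof.* By Lemma 2, $B_c\cup B_d$ meets every member of $\mathcal H$ evenly. Hence each $D\in\mathcal D_{c,d}$ has $|D|\equiv2\pmod4$ and meets every member of $\mathcal H$ evenly. It therefore meets every line evenly. The five lines through a point of $D$ each contain one or three further points of $D$. So $6\le|D|\le16$, and $|D|\in\{6,10,14\}$.

Given two points, there is a line through either one that misses the other. Thus restriction of $\mathcal H$ to the two points is surjective. For uniformly random $D\in\mathcal D_{c,d}$, the events $p\in D$ are therefore pairwise independent with probability $1/2$. It follows that $|D|-10$ has mean $1/2$ and mean square $21/4+1/4=11/2$. If $n_j$ counts the sets of size $j$, then
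$$4(n_{14}-n_6)=256,\qquad 16(n_{14}+n_6)=2816.$$
Hence $n_6=56$ and $n_{14}=120$. ∎

*Proof of Theorem 2.* Consider a code with $N\ge2$ points. Each point has at most one antipode, and (S2) holds for any set of unit vectors. Hence
$$\frac{N^2}{22}\le S_2\le N\Big(2+\frac{N-2}{25}\Big),$$
which gives $N\le352$.

For the construction, take the following $56+120=176$ seven-element blocks in the 22-element set $P\cup\{\infty\}$:
$$D\cup\{\infty\}\quad(D\in\mathcal D_{1,\omega},\ |D|=6),\qquad P\setminus D'\quad(D'\in\mathcal D_{1,\bar\omega},\ |D'|=14).$$
For distinct blocks of the same kind, the symmetric difference is a nonempty member of $\mathcal H$ of size at most 14, so its size is 8 or 12. For blocks of different kinds, its size is $22-|D+D'|$. Here $D+D'\in\mathcal D_{\omega,\bar\omega}$ has at least $14-6=8$ elements, so the size is again 8 or 12. Distinct blocks therefore meet in 3 or 1 points.

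Let $\gamma=(7+\sqrt5)/22$, so that $22\gamma^2-14\gamma=-2$. For a block $Y$ put $v_Y=(\mathbf 1_Y-\gamma\mathbf 1)/\sqrt5\in\mathbb R^{22}$. Then
$$\langle v_Y,v_{Y'}\rangle=\frac{|Y\cap Y'|-2}{5},$$
which is 1 for $Y=Y'$ and $\pm1/5$ otherwise. The 352 vectors $\pm v_Y$ attain the bound. ∎

## References

1. F. Pfender and G. M. Ziegler. Kissing numbers, sphere packings, and some unexpected proofs. *Notices Amer. Math. Soc.* 51:873–883, 2004.
2. E. Bannai and N. J. A. Sloane. Uniqueness of certain spherical codes. *Canad. J. Math.* 33:437–449, 1981.
3. C. Ma, T. Tao Zhaowei, P. Li, M. Liu, H. Chen, Z. Mao, Y. Cheng, Y. Qi and Y. Yang. Finding kissing numbers with game-theoretic reinforcement learning. arXiv:2511.13391, 2025.
4. P. Delsarte, J.-M. Goethals and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6:363–388, 1977.
5. C. Ma, P. Li, T. Tao Zhaowei, Y. Qi and Y. Yang. Rigidity and infinitesimal rigidity of spherical codes. arXiv:2612.21204, 2026.
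6. H. Cohn and A. Kumar. Uniqueness of the (22,891,1/4) spherical code. *New York J. Math.* 13:147–157, 2007.
7. P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff and M. Stoyanova. Universal minima of discrete potentials for sharp spherical codes. *Rev. Mat. Iberoam.* 41:603–650, 2025.
8. S. V. Borodachov, P. G. Boyvalenkov, P. D. Dragnev, D. P. Hardin, E. B. Saff and M. M. Stoyanova. Universal polar dual pairs of spherical codes found in $E_8$ and the Leech lattice. arXiv:2512.25037.
9. A. E. Brouwer, A. M. Cohen, J. I. Hall and H. A. Wilbrink. Near polygons and Fischer spaces. *Geom. Dedicata* 49:349–368, 1994.
10. A. Pasini and S. Shpectorov. Uniform hyperplanes of finite dual polar spaces of rank 3. *J. Combin. Theory Ser. A* 94:276–288, 2001.
11. B. De Bruyn. New near polygons from Hermitian varieties. *Bull. Belg. Math. Soc. Simon Stevin* 10:561–577, 2003.
12. H. Cuypers. Extended near hexagons and line systems. *Adv. Geom.* 4:181–214, 2004.
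13. G. Nebe, E. M. Rains and N. J. A. Sloane. The invariants of the Clifford groups. *Des. Codes Cryptogr.* 24:99–122, 2001.
14. P. W. H. Lemmens and J. J. Seidel. Equiangular lines. *J. Algebra* 24:494–512, 1973.
15. A. Kolpakov. Sharp dimension bounds for right-angled hyperbolic polytopes. arXiv:2610.38900, 2026.
16. E. Witt. Über Steinersche Systeme. *Abh. Math. Sem. Univ. Hamburg* 12:265–275, 1938.
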